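# One-step differentiation can fail for quadratically convergent interior point methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-step differentiation backpropagates through the last iteration of a solver only. Bolte, Pauwels and Vaiter proved it asymptotically exact for smooth iteration maps whose Jacobian vanishes at the solution, and found it accurate for an interior point solver of quadratic programs. We show, with the semidefinite analogue of that method, that fast convergence of the iterates cannot replace their hypothesis. For projection onto the semidefinite cone, the Nesterov–Todd method with unit steps and no centering converges quadratically from a natural starting point, and its fully unrolled derivative converges to the true Jacobian. Yet, for almost every indefinite input, every truncation of the backward pass leaves a nonvanishing error. The one-step estimator converges to the true Jacobian with its eigenvalues rounded to 0 or 1. For general semidefinite programs with a regular solution, we bound the bias sharply in terms of centrality. Under explicit conditions on the central path and the centering parameters, we also prove that no feasible, quadratically convergent Nesterov–Todd run has an asymptotically exact primal–dual one-step Jacobian.

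## 1 Introduction

Derivatives of solutions of convex programs are needed to train optimization layers and to tune hyperparameters [1, 3]. Automatic differentiation obtains them by traversing every iteration of the solver, and implicit differentiation by solving a dedicated linear system. One-step differentiation freezes the penultimate iterate and differentiates what remains.

Bolte, Pauwels and Vaiter [4] analyzed this estimator for recursions $x_{k+1}=F(x_k,\theta)$. If $F$ is $C^1$ and $J_xF$ vanishes at the limit $\bar x$, the estimator converges to the true Jacobian. If the Jacobian of $F$ is also Lipschitz, freezing $x_k$ gives an error $O(\|x_k-\bar x\|)$ [4, Corollaries 2 and 3]. They recommend the estimator for fast algorithms and test it on a primal–dual interior point method for quadratic programs, taken from [16]. On second-order and semidefinite cones, the solvers of [16] use the Nesterov–Todd (NT) direction. We ask whether the recommendation extends to this setting.

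**Contributions.** Write $g_k$ for the duality gap of the frozen iterate.

- At a regular solution, along iterates whose complementarity products have ratio at most $\gamma$, the unit-step NT estimator asymptotically misjudges the curvature of the cone by a factor at most $\sqrt\gamma$. This is sharp (Theorem 1).
- Quadratic convergence rules out asymptotic exactness of the primal–dual Jacobian. This holds for feasible NT runs whose targets are at most a constant times the smallest complementarity product, unless the central path satisfies an explicit identity (Theorem 2).
- For projection onto the cone from a feasible commuting start, one of two consecutive errors is at least of order $g_{k-1}^2/g_k$ on every superlinear run. The input must be invertible and indefinite, with eigenvalues not all of the same modulus. The bound covers the NT and both HKM directions and every step rule (Theorem 3).
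- For the same problem, we give a quadratically convergent NT run for which no truncation works, for almost every indefinite input. Dropping only the first iteration already gives a wrong limit (Theorem 4).

These results do not contradict the theorems of [4], whose hypothesis on $F$ fails here. Our lower bounds concern runs in which every Newton step is superlinear, so methods with separate centering steps can escape them. The fast runs that we exhibit have iterates commuting with the input, and we do not claim that such runs exist for every semidefinite program.

| Setting (unit steps, regular solution) | One-step error |
|---|---|
| Quadratic program | $O(\text{distance to the solution})$ |
| Semidefinite projection, order $p\in(1,2)$ (Example 2) | $\asymp g_k^{2/p-1}$ |
| Semidefinite projection, order 2 (Theorem 4) | bounded away from 0 |

*Table 1: On the semidefinite cone, the faster runs give the worse derivatives.*

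**Related works.** Convergence of unrolled derivatives is studied in [6], truncation in [13, 10], and Jacobian-free backpropagation in [5]. For quasi-Newton solvers, reusing the forward matrix is justified in [12] under a linear independence assumption or with extra updates. Implicit differentiation of cone programs, including the role of curvature, is treated in [1, 17].

Sensitivity analysis through one interior point step goes back to Yıldırım and Todd [18], and Sturm and Zhang [14] studied limits of derivatives on the central path. Our concern is what happens off that path. The importance of centrality for superlinear convergence in semidefinite programming is well known [8, 9].

The closest precedent for our example is Higham's analysis of the simplified Newton iteration for the matrix square root [7]. That iteration converges quadratically on commuting matrices but can amplify noncommuting perturbations, and we borrow the idea of linearizing entry by entry in an eigenbasis. The behavior in Theorem 4 is different: perturbations shrink at every step, but some do not tend to zero.

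## 2 One-step differentiation of interior point methods

### 2.1 The algorithm and its derivative estimators

Symmetric $n\times n$ matrices carry the trace inner product, and $N=n(n+1)/2$. Consider

$$\min_{X\succeq0}\ \tfrac12\langle X,\mathcal QX\rangle-\langle\theta,X\rangle\quad\text{s.t.}\quad\mathcal AX=b,\tag{1}$$

where $\mathcal Q$ is self-adjoint and positive semidefinite, and $\mathcal A$ is onto or absent. Let $\mathcal P$ be the orthogonal projector onto $\ker\mathcal A$, and set

$$\mathcal M(X,Z)=\big(\mathcal AX,\ \mathcal P(\mathcal QX-Z)\big).$$

This linear map takes values in a space of dimension $N$. A pair is *feasible* if $\mathcal M(X,Z)=(b,\mathcal P\theta)$. A *solution* is a feasible pair of positive semidefinite matrices with $XZ=0$. Note that

$$\langle H,G\rangle=\langle H,\mathcal QH\rangle\ge0\qquad\text{for }(H,G)\in\ker\mathcal M.\tag{2}$$

Given a partition into $2\times2$ blocks and $P,R\succ0$, define the $N$-dimensional space

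$$\mathcal T(P,R)=\{(H,G):\ G_{11}=0,\ H_{22}=0,\ H_{12}+PG_{12}R=0\}.$$

**Assumption 1 (Regular solution).** In some orthonormal basis, (1) has a solution $\bar X=\operatorname{diag}(A,0)$, $\bar Z=\operatorname{diag}(0,B)$, where $A,B\succ0$ have positive sizes summing to $n$. The map $\mathcal M$ is injective on $\mathcal T=\mathcal T(A,B^{-1})$.

The space $\mathcal T$ is the kernel of the derivative of $XZ+ZX$ at the solution. Assumption 1 is therefore the usual nonsingularity condition [2], under which the solution is a smooth function of $(b,\theta)$. By a dimension count,

$$(H,G)\mapsto(G_{11},\,H_{22},\,H_{12}+AG_{12}B^{-1})\quad\text{is a bijection on }\ker\mathcal M.\tag{3}$$

The map $\mathcal M$ is injective on every $\mathcal T(P,R)$. Indeed, $\langle H,G\rangle=-2\operatorname{tr}(G_{12}^TPG_{12}R)$ on that space. For an element of $\ker\mathcal M$, (2) then forces $G_{12}=H_{12}=0$, so the element lies in $\mathcal T$ and is zero.

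Let $\mathbf J(P,R)$ send $(\dot b,\dot\theta)$ to the unique $(H,G)\in\mathcal T(P,R)$ with $\mathcal M(H,G)=(\dot b,\mathcal P\dot\theta)$. The true primal–dual Jacobian is $\mathbf J=\mathbf J(A,B^{-1})$. A plain letter $J$ always denotes the block $\dot\theta\mapsto H$.

From $X,Z\succ0$ and a *target* $\mu\ge0$, the interior point method solves

$$\mathcal M(X+\Delta X,Z+\Delta Z)=(b,\mathcal P\theta),\qquad\Delta X+\mathcal W\Delta Z=\mu Z^{-1}-X,\tag{4}$$

and moves to $(X,Z)+\alpha(\Delta X,\Delta Z)$ with $\alpha\in(0,1]$. For the NT direction [11], $\mathcal WG=WGW$, where $W\succ0$ is defined by $WZW=X$. A *run* is a sequence of positive definite pairs $(X_k,Z_k)$ produced in this way, with $\mu_k,\alpha_k$ chosen by any rule. Its gap is $g_k=\langle X_k,Z_k\rangle$.

For $l<k$, let $\mathbf J_{l,k}$ be the derivative of iterate $k$ when iterate $l$ is frozen. The one-step estimator is $\mathbf J_k^{\rm OS}=\mathbf J_{k,k+1}$, and $\mathbf J_k^{\rm AD}$ is the derivative of iterate $k$ with no iterate frozen. The scalars $\mu_k,\alpha_k$ are treated as constants (see Remark 2).

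By (4), $\mathbf J^{\rm OS}_k/\alpha_k$ is defined like $\mathbf J$, with $\mathcal T$ replaced by

$$\mathcal G_k=\{(H,G):H+\mathcal W_kG=0\}.$$

The map $\mathcal M$ is injective on $\mathcal G_k$ by (2). This description makes sense for any sequence of positive definite pairs.

**Remark 1 (Quadratic programs).** For nonnegativity constraints, the second equation in (4) is Newton's equation for $x_iz_i=\mu$. The Newton matrix is Lipschitz in the iterate. If it is invertible at the solution, the one-step error with unit steps is of the order of the distance to the solution, in agreement with [4]. The same holds for the direction of [2], which linearizes $XZ+ZX=2\mu I$.

### 2.2 Approximation analysis near the central path

The next lemma identifies the limits of the one-step estimator.

**Lemma 1.** *Under Assumption 1, consider the NT direction with $\alpha_k\to1$.*

*(i) Suppose that $v_kW_k\to\operatorname{diag}(P,0)$ and $v_kW_k^{-1}\to\operatorname{diag}(0,R^{-1})$ for some positive $v_k\to0$ and $P,R\succ0$. Then $\mathbf J^{\rm OS}_k\to\mathbf J(P,R)$.*

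*(ii) $\mathbf J_k^{\rm OS}\to\mathbf J$ if and only if $v_kW_k\to\bar X$ and $v_kW_k^{-1}\to\bar Z$ for some positive $v_k\to0$.*

**Proof.** (i) Block elimination gives

$$W_k=L_kD_kL_k^T,\qquad L_k=\begin{pmatrix}I&0\\ \Gamma_k&I\end{pmatrix},\qquad D_k=\operatorname{diag}(P_k/v_k,\ v_kR_k).\tag{5}$$

Here $P_k=v_k(W_k)_{11}\to P$, $R_k^{-1}=v_k(W_k^{-1})_{22}\to R^{-1}$, and $\Gamma_k=(W_k)_{21}(W_k)_{11}^{-1}\to0$. With $H'=L_k^{-1}HL_k^{-T}$ and $G'=L_k^TGL_k$, the equations of $\mathcal G_k$ are

$$G'_{11}+v_k^2P_k^{-1}H'_{11}P_k^{-1}=0,\quad H'_{22}+v_k^2R_kG'_{22}R_k=0,\quad H'_{12}+P_kG'_{12}R_k=0.$$

Their coefficients converge to those defining $\mathcal T(P,R)$. Together with the equation involving $\mathcal M$, the limit is a nonsingular square system, so the solutions converge.

(ii) Sufficiency follows from (i). Conversely, suppose that $\mathbf J_k^{\rm OS}\to\mathbf J$. The ranges of these maps all have dimension $N$, so $\mathcal G_k\to\mathcal T$.

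Let $u_i,w_i$ be orthonormal eigenvectors and eigenvalues of $W_k$. From any subsequence, extract one along which each $u_i$ converges and each product $w_iw_j$ converges in $[0,\infty]$. For $E=u_iu_j^T+u_ju_i^T$, the pair $(-w_iw_jE,E)$ lies in $\mathcal G_k$, so its normalized limit lies in $\mathcal T$.

Take $i=j$. A finite positive limit of $w_i^2$ would make both diagonal blocks of the limit of $u_iu_i^T$ vanish, which is impossible. Hence either $w_i\to\infty$ and the limit of $u_i$ lies in the first block, or $w_i\to0$ and it lies in the second.

Now take $i$ of the first kind and $j$ of the second. The limit of $E$ has $E_{12}\ne0$, so neither $(E,0)$ nor $(0,E)$ lies in $\mathcal T$. Thus $w_iw_j$ has a finite positive limit.

It follows that (i) applies along the subsequence, with $v_k=\operatorname{tr}A/\operatorname{tr}W_k$ and $\operatorname{tr}P=\operatorname{tr}A$. Then $\mathcal T(P,R)=\mathcal T$, so $PYR=AYB^{-1}$ for all $Y$. This forces $P=cA$ and $R=B^{-1}/c$, and the traces give $c=1$. ∎

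Let $\gamma_k$ be the ratio of the largest to the smallest eigenvalue of $X_kZ_k$. It equals 1 on the central path.

**Theorem 1 (Sharp bound on the bias).** *Under Assumption 1, consider the NT direction at positive definite pairs converging to $(\bar X,\bar Z)$, with $\alpha_k\to1$ and $\limsup\gamma_k\le\gamma<\infty$. Then $(J_k^{\rm OS})$ is bounded, and each of its cluster points $\hat J$ satisfies*

$$\gamma^{-1/2}J\preceq\hat J\preceq\gamma^{1/2}J.$$

*If $\mathcal Q=0$, each of the two bounds is the limit along some such sequence of feasible pairs.*

**Proof.** The square of $W^{-1/2}XW^{-1/2}=W^{1/2}ZW^{1/2}$ is similar to $XZ$. With $v_k^2=\lambda_{\min}(X_kZ_k)$, this gives

$$\gamma_k^{-1/2}X_k\preceq v_kW_k\preceq X_k,\qquad\gamma_k^{-1/2}Z_k\preceq v_kW_k^{-1}\preceq Z_k.$$

Every subsequence thus has a further subsequence to which Lemma 1(i) applies, with $\gamma^{-1/2}A\preceq P\preceq A$ and $\gamma^{-1/2}B\preceq R^{-1}\preceq B$.

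Test the equations defining $J(P,R)$ against the space $\{H:\mathcal AH=0,\ H_{22}=0\}$. This shows that $J(P,R)$ is the inverse on that space, extended by zero, of the quadratic form

$$\langle H,\mathcal QH\rangle+2\operatorname{tr}(H_{12}^TP^{-1}H_{12}R^{-1}).\tag{6}$$

The form lies between $\gamma^{-1/2}$ and $\gamma^{1/2}$ times its value for $(P,R)=(A,B^{-1})$. Inversion gives the bounds.

For sharpness, fix $t>0$. By (3), there is $(H,G)\in\ker\mathcal M$ with

$$G_{11}=A^{-1},\qquad H_{22}=t^2B^{-1},\qquad H_{12}+AG_{12}B^{-1}=0.\tag{7}$$

The pair $(X,Z)=(\bar X,\bar Z)+v^2(H,G)$ is feasible. With $S=\operatorname{diag}(I,vI)$, as $v\downarrow0$,

$$S^{-1}XS^{-1}\to\operatorname{diag}(A,t^2B^{-1}),\qquad v^{-2}SZS\to\operatorname{diag}(A^{-1},B).$$

So the pair is positive definite for small $v$, and its eigenvalue ratio tends to $\max(t^2,t^{-2})$. The NT matrix of the rescaled pair is $vS^{-1}WS^{-1}$, which by continuity tends to $\operatorname{diag}(A,tB^{-1})$. Lemma 1(i) gives the limit $J(A,tB^{-1})$. By (6), this equals $tJ$ when $\mathcal Q=0$. Take $t=\gamma^{\pm1/2}$. ∎

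The second term of (6) is the curvature of the cone. It has no counterpart for polyhedral constraints, so the bias cannot appear in the experiment of [4].

### 2.3 Quadratically convergent runs

Let $(\hat X,\hat Z)\in\ker\mathcal M$ solve (7) with $t=1$. This is the tangent to the central path at the solution. Call the solution *balanced* if the two diagonal blocks of $\hat X\hat Z$ are both equal to $\kappa I$ for a single number $\kappa$.

**Example 1.** For projection onto the cone ($\mathcal Q$ is the identity and there are no equality constraints), Assumption 1 holds when $\theta$ is invertible and indefinite. Here $\hat X=\hat Z=|\theta|^{-1}$, so the solution is balanced only if $\theta^2$ is a multiple of $I$.

For the eigenvector problem ($\mathcal Q=0$, $\operatorname{tr}X=1$, $n\geq2$), Assumption 1 holds when the top eigenvalue of $\theta$ is simple. The two blocks are $-\operatorname{tr}B^{-1}$ and $B^{-1}$, so the solution is never balanced.

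**Theorem 2 (Quadratic convergence excludes exactness).** *Let Assumption 1 hold at a solution that is not balanced. Consider a feasible NT run converging to it, with $\mu_k=O(\lambda_{\min}(X_kZ_k))$. If $g_{k+1}=O(g_k^2)$, then $\mathbf J_k^{\rm OS}$ does not converge to $\mathbf J$.*

The condition on the targets holds if $\mu_k=0$, or if $\mu_k\le g_k/n$ and $\gamma_k$ is bounded. The proof is in Appendix A. It shows that exactness forces the iterates to be tangent to the central path, and that a quadratic step destroys this tangency.

## 3 Projection onto the semidefinite cone

We now study the projection problem of Example 1, where feasibility means $X-Z=\theta$. Let $\theta$ be invertible and indefinite. Start from a feasible pair commuting with $\theta$, and work in a common eigenbasis. Write $\theta_i,x_i,z_i$ for the diagonal entries, and set

$$\lambda_i=x_iz_i,\qquad s_i=x_i+z_i=\sqrt{\theta_i^2+4\lambda_i}.$$

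The iteration index is often omitted, and $+$ marks the next iterate.

A *mean* is a positive $C^1$ function $m$ on $(0,\infty)^2$ that is symmetric, homogeneous of degree one and strictly increasing in each argument, with $m(1,1)=1$. We allow any direction whose operator $\mathcal W$, in this basis, multiplies entry $(i,j)$ by

$$w^{ij}=\frac{m(\lambda_i,\lambda_j)}{z_iz_j}=\frac{x_i}{z_j}\,m(1,\lambda_j/\lambda_i).\tag{8}$$

The geometric, arithmetic and harmonic means give the NT, HKM and dual HKM directions, respectively (see [15] for these directions).

For every mean, (4) gives $\Delta X=\Delta Z=\operatorname{diag}((\mu-\lambda_i)/s_i)$, so that

$$\lambda_i^+=(1-\alpha)\lambda_i+\alpha\mu+\alpha^2\frac{(\lambda_i-\mu)^2}{\theta_i^2+4\lambda_i}.\tag{9}$$

This is positive for all $\alpha\in[0,1]$, so unit steps stay in the interior of the cone. Near the solution, the distance to it is comparable to $g_k$.

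The operators $J$ and $J^{\rm OS}_k$ act entry by entry. The multipliers of $J_k^{\rm OS}$ are $\alpha_kw^{ij}/(1+w^{ij})$, and those of $J$ are

$$J^{ij}=\begin{cases}1&\text{if }\theta_i,\theta_j>0,\\ \theta_i/(\theta_i-\theta_j)&\text{if }\theta_i>0>\theta_j,\\ 0&\text{if }\theta_i,\theta_j<0.\end{cases}$$

A mean lies between its arguments, so (8) gives

$$1/w^{ij}=O(g_k)\ \text{ if }\theta_i,\theta_j>0,\qquad w^{ij}=O(g_k)\ \text{ if }\theta_i,\theta_j<0.\tag{10}$$

### 3.1 A lower bound for superlinear runs

**Theorem 3 (Speed versus accuracy).** *Let $\theta$ be invertible and indefinite, with $\theta^2$ not a multiple of $I$. Fix a mean $m$. Consider any run from a feasible pair commuting with $\theta$ such that $g_{k+1}/g_k\to0$, and put $e_k=\|J_k^{\rm OS}-J\|_{\rm op}$. There is $c>0$, depending only on $\theta$ and $m$, such that for all large $k$,*

$$e_{k-1}+e_k\ \ge\ c\,\frac{g_{k-1}^2}{g_k}.\tag{11}$$

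*With unit steps, $e_k\to0$ if and only if $g_{k-1}^2/g_k\to0$, and in that case $e_k\asymp g_{k-1}^2/g_k$.*

Since $g_{k-1}^2/g_k\gg g_{k-1}$, the estimate $e_k=O(g_k)$ of [4, Corollary 3] fails on every such run.

**Proof.** Throughout, $k$ is large and constants depend only on $\theta$ and $m$. Summing (9) gives $(1-\alpha_k)g_k+n\alpha_k\mu_k\le g_{k+1}$. Hence $\alpha_k\to1$ and $\mu_k=o(g_k)$. Applying (9) to the largest product then gives $g_{k+1}\ge cg_k^2$. It therefore suffices to prove (11) when $e_{k-1}$ and $e_k$ are below a small constant.

A diagonal entry with $\theta_i>0$ shows that $1-\alpha_k\le e_k$. For $\theta_i>0>\theta_j$, it follows that $w^{ij}=\theta_i/|\theta_j|+O(e_k)$. Also $x_i/z_j=\theta_i/|\theta_j|+O(g_k)$. The function $m(1,\cdot)$ is strictly increasing with derivative $1/2$ at 1, so (8) yields $\lambda_j/\lambda_i=1+O(e_k+g_k)$. Two indices of the same sign can be compared through one of the opposite sign. Thus, for all $i,j$,

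$$|\lambda_{k,j}-\lambda_{k,i}|\le C(e_k+g_k)g_k,\tag{12}$$

and likewise at $k-1$.

Choose $i,j$ with $|\theta_j|<|\theta_i|$. By (12), all products at $k-1$ are close to $g_{k-1}/n$ in relative terms. Subtracting two instances of (9) gives

$$\lambda_{k,j}-\lambda_{k,i}\ge(1-\alpha_{k-1})(\lambda_{k-1,j}-\lambda_{k-1,i})+cg_{k-1}^2.\tag{13}$$

Use (12) and $(1-\alpha_{k-1})g_{k-1}\le g_k$ to obtain

$$cg_{k-1}^2\le C(e_{k-1}+e_k+g_{k-1})g_k.$$

Since $g_k=o(g_{k-1})$, this proves (11).

With unit steps, the first term on the right of (13) vanishes. So $e_k\ge cg_{k-1}^2/g_k$ eventually, if $e_k\to0$. Conversely, (9) gives $|\lambda_{k,j}-\lambda_{k,i}|\le Cg_{k-1}^2$. When $g_{k-1}^2/g_k$ is small, (8) and (10) then yield $e_k\le Cg_{k-1}^2/g_k$. ∎

**Example 2 (Order $p$).** In the setting of Theorem 3, take unit steps and $\mu_k=\exp(-p^{k+1})$ with $1<p<2$. For $k\ge1$, (9) gives $\lambda_{k,i}\ge\mu_{k-1}\geq\mu_k$ and

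$$\lambda_{k+1,i}\le\mu_k+\min(\lambda_{k,i}/4,\ \lambda_{k,i}^2/\theta_i^2).$$

So the products tend to zero. If $\lambda_{k,i}>2\mu_{k-1}$ for all large $k$, they converge quadratically, contradicting their lower bound. Once $\lambda_{k,i}\le2\mu_{k-1}$ for a large $k$, this persists and $\lambda_{k,i}/\mu_{k-1}\to1$. The run has order $p$, and Theorem 3 gives

$$e_k\asymp g_k^{\,2/p-1}.$$

The exponent decreases from 1 to 0 as the order increases from 1 to 2.

### 3.2 Differentiating more steps

Fix $\zeta>\|\theta\|_{\rm op}$ and start from

$$X_0=\tfrac12(\zeta I+\theta),\qquad Z_0=\tfrac12(\zeta I-\theta).\tag{14}$$

This pair results from one unit step with target 0 from $(\zeta I,\zeta I)$. Freezing it amounts to dropping only that first iteration.

Let $\Pi$ be the orthogonal projector that keeps entry $(i,j)$ if $\theta_i+\theta_j>0$ and deletes it otherwise. When no such sum vanishes, $\Pi$ is $J$ with each eigenvalue rounded to the nearest integer.

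**Theorem 4 (Failure at every depth).** *Let $\theta$ be indefinite, with $\theta_i+\theta_j\ne0$ for all $i,j$. Run the NT method from (14) with unit steps and targets satisfying $0\le\mu_k\le\frac12\min_i\lambda_{k,i}$ and $\mu_k=O(g_k^p)$, where $p\ge2$. Then $g_k\to0$ quadratically and $J^{\rm AD}_k\to J$. However:*

*(i) For every fixed $K\ge1$, $\liminf_k\|J_{k-K,k}-J\|_{\rm op}>0$.*

*(ii) If $p>2$, then $\liminf_{l\to\infty}\inf_{k>l}\|J_{l,k}-J\|_{\rm op}>0$.*

*(iii) If $\mu_k\equiv0$, then $J_{l,k}\to\Pi$ as $l\to\infty$, uniformly in $k>l$. Moreover, for almost every indefinite $\theta$ with $\|\theta\|_{\rm op}<\zeta$,*

$$\liminf_{k\to\infty}\ \min_{0\le l<k}\|J_{l,k}-J\|_{\rm op}>0.$$

**Proof.** *Iterates.* By (9), $\lambda_i^+\le\frac34\lambda_i$ and $\lambda_i^+\le\mu+\lambda_i^2/\theta_i^2$, which gives quadratic convergence. The right side of (9) increases with $\lambda_i\ge\mu$ and decreases with $|\theta_i|$. Since $\lambda_{0,i}=(\zeta^2-\theta_i^2)/4$, a smaller $|\theta_i|$ always has a larger product.

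*Linearization.* Put $\Delta=Z_+-Z$. A unit step satisfies $X_++W\Delta W=\mu Z^{-1}$ and $X_+-Z_+=\theta$. At diagonal matrices, the derivatives of these equations and of $WZW=X$ act entry by entry.

Fix an entry $(i,j)$, let dots denote derivatives of that entry, and take $\dot\theta=1$. Write $w=w^{ij}$ and $v_i=\sqrt{\lambda_i}$. Differentiating $WZW=X$ gives $(v_i+v_j)\dot W=\dot X-w\dot Z$. We also have $W_{ii}\Delta_{ii}=-v_i(1-\mu/\lambda_i)x_i/s_i$. Define

$$\beta=\frac{v_i(1-\frac{\mu}{\lambda_i})\frac{x_i}{s_i}+v_j(1-\frac{\mu}{\lambda_j})\frac{x_j}{s_j}}{v_i+v_j},$$

and define $\beta'$ in the same way with $z$ in place of $x$. Both are positive, and $\beta+\beta'=1-\mu/(v_iv_j)$. Differentiating the step gives

$$\dot X_++w\dot Z_+=w\Big(1-\frac{\mu}{v_iv_j}\Big)\dot Z+\beta(\dot X-w\dot Z)=\beta\dot X+w\beta'\dot Z,$$

together with $\dot Z_+=\dot X_+-1$.

From a frozen iterate, $\dot X_+=w/(1+w)$. At all later steps, and at all steps of full unrolling, $\dot Z=\dot X-1$ and

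$$\dot X_+=\frac{w(1-\beta')}{1+w}+\chi\dot X,\qquad\chi=\frac{\beta+w\beta'}{1+w}\in(0,1).\tag{15}$$

This recursion preserves $[0,1]$. Subtracting two of its solutions yields

$$J_{l,k}^{ij}=(J_k^{\rm AD})^{ij}+\xi_l\prod_{h=l+1}^{k-1}\chi_h,\qquad\xi_l=\frac{w_l}{1+w_l}-(J_{l+1}^{\rm AD})^{ij}.\tag{16}$$

*Equal signs.* If $\theta_i,\theta_j>0$, then $1/w$ and $\beta'$ are $O(g_k)$. If both are negative, $w$ and $\beta$ are $O(g_k)$. In both cases $\dot X_+=J^{ij}+O(g_k)$ for all the estimators.

*Opposite signs.* Conjugating $\theta$ by a rotation conjugates the whole run. Differentiating a rotation in the $(i,j)$ plane gives

$$(J_k^{\rm AD})^{ij}=\frac{x_{k,i}-x_{k,j}}{\theta_i-\theta_j}\to J^{ij}.\tag{17}$$

This completes the proof that $J_k^{\rm AD}\to J$.

Now let $j$ minimize $|\theta_j|$ and let $\theta_i$ have the opposite sign, so that $|\theta_i|>|\theta_j|$. We may assume $\theta_i>0>\theta_j$. The other case follows by exchanging $x$ with $z$, $w$ with $1/w$, $\beta$ with $\beta'$, and each multiplier $a$ with $1-a$.

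Put $r_k=\lambda_{k,i}/\lambda_{k,j}\le1$ and $\Lambda_k=(\lambda_{k,j}-\mu_k)^2/s_{k,j}^2\asymp g_k^2$. Fix $\kappa\in(\theta_j^2/\theta_i^2,1)$. For large $k$, (8) and (9) give

$$w_k=\frac{x_{k,i}}{z_{k,j}}\,r_k^{-1/2},\qquad r_{k+1}\le\frac{\mu_k+\kappa r_k^2\Lambda_k}{\mu_k+\Lambda_k}.\tag{18}$$

Keeping only the $j$ term of $\beta'$ in (15) gives

$$\chi_k\ge\frac{w_k}{1+w_k}\cdot\frac{1-\mu_k/\lambda_{k,j}}{1+\sqrt{r_k}}\cdot\frac{z_{k,j}}{s_{k,j}}.\tag{19}$$

*Proof of (i).* Since $\mu_k=O(\Lambda_k)$, (18) gives $\limsup r_k<1$. Hence $\liminf w_k>\theta_i/|\theta_j|$ and $\liminf\xi_k>0$. By (19), $\liminf\chi_k>0$. Apply (16) and (17).

*Proof of (ii).* Here $r_{k+1}\le\kappa r_k+O(g_k^{p-2})$, so $r_k\to0$ at least geometrically. Then $w_k\to\infty$, and by (19) the sequence $1-\chi_k=O(\sqrt{r_k}+g_k)$ is summable. By (16), $J^{ij}_{l,k}\to1$ as $l\to\infty$, uniformly in $k>l$, whereas $J^{ij}<1$.

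*Proof of (iii).* Minimality of $|\theta_j|$ among all eigenvalues was needed only to control $\mu_k$. When $\mu_k=0$, the argument for (ii) applies to every pair of opposite signs, with $j$ the index of smaller modulus. Together with the case of equal signs, this gives the limit $\Pi$.

For fixed $l$, the product in (16) has a positive limit as $k\to\infty$. So $J^{ij}_{l,k}$ has a limit different from $J^{ij}$ whenever $\xi_l\ne0$.

By (17), $\xi_l$ is an analytic function of $(\theta_i,\theta_j)\in(0,\zeta)\times(-\zeta,0)$. As $\theta_i\uparrow\zeta$, we have $w_l\to\infty$ and

$$\xi_l\to1-\frac{\zeta-x_{l+1,j}}{\zeta+|\theta_j|}>0.$$

Its zero set is therefore null. The eigenvalues of a matrix with an absolutely continuous law have an absolutely continuous law, so for almost every $\theta$ all the $\xi_l$ are nonzero. Part (ii) handles all large $l$ uniformly, and only finitely many $l$ remain. ∎

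**Remark 2 (Differentiated step rules).** Derivatives assigned to $\mu_k$ or $\alpha_k$ add only diagonal matrices to the linearized step. The lower bounds in Theorem 4 use off-diagonal entries and are unaffected.

**Remark 3 (Damped steps).** In the setting of Theorem 4(iii), allow steps $\alpha_k\in[\tau,1]$ with $0<\tau<1$, as produced by a fraction-to-the-boundary rule. Then $\lambda_i^+=\lambda_i(1-\alpha+\alpha^2y_i)$, where $y_i=\lambda_i/s_i^2\le1/4$. The asymptotic linear rate is thus at most $1-\tau$.

The $y_i$ are ordered like the $\lambda_i$, so each ratio $r_k$ is nonincreasing in $k$. For fixed $k$, it tends to its unit-step value as $\tau\to1$. By (8) and (10), all cluster points of $J_k^{\rm OS}$ therefore approach $\Pi$ as $\tau\to1$. The error persists while the linear rate tends to zero.

**Remark 4 (A remedy).** By (9), a unit step with target $g_k/n$ makes all products equal up to $O(g_k^2)$. By (8) and (10), differentiating the following unit step gives an error $O(g_k)$. On this problem, one centering step before freezing restores the accuracy predicted in [4].

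### 3.3 Hypergradient descent

The bias can stop an outer optimization at a noncritical point. Take $n=2$, let $T$ be the matrix of ones, and consider

$$\min_\theta\ \phi(\theta)=\tfrac12\|\bar X(\theta)-T\|_F^2.$$

With the inner method of Theorem 4(iii) run to convergence, one-step hypergradient descent is

$$\theta\leftarrow\theta-\eta\,\Pi(\theta)\,[\bar X(\theta)-T].\tag{20}$$

**Corollary 1.** *For $0<\eta\le1$, the recursion (20) converges to a noncritical point of $\phi$ from a nonempty open set of initial parameters.*

**Proof.** Let $\theta$ have eigenvalues $\theta_1\in(0,2)$ and $\theta_2<-2$, with unit eigenvectors $u,u'$. Suppose that $u$ is not an eigenvector of $T$. These conditions are open, and they imply $a=u^TTu\in(0,2)$.

Since $\theta_1+\theta_2<0$, the projector $\Pi$ keeps only the $(1,1)$ entry. So (20) fixes $u,u',\theta_2$ and replaces $\theta_1$ by $(1-\eta)\theta_1+\eta a$. The conditions persist and $\theta_1\to a$. At the limit,

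$$\|\nabla\phi\|_F=\sqrt2\,|u^TTu'|\,\frac{a}{a+|\theta_2|}>0.\qquad∎$$

## 4 Numerical illustration

Take $\theta=\operatorname{diag}(2,-1)$ and $\zeta=3$, with unit steps and zero targets. The $2\times2$ semidefinite cone is a second-order cone, so this is also a second-order cone example. Each step squares the ratios $x_i/z_i$, which gives

$$X_k=\operatorname{diag}\Big(2+\frac2{5^{2^k}-1},\ \frac1{2^{2^k}-1}\Big),\qquad w_k=(5/2)^{2^{k-1}}.$$

Table 2 evaluates (15)–(17) for the off-diagonal multiplier, whose true value is $2/3$.

| $k$ | $\Vert X_k-\bar X\Vert_{\rm op}$ | Full unrolling | $X_0,Z_0$ frozen | Last two steps | Last step |
|---|---|---|---|---|---|
| 2 | $6.7\cdot10^{-2}$ | 0.646 | 0.660 | 0.660 | 0.714 |
| 3 | $3.9\cdot10^{-3}$ | 0.665 | 0.675 | 0.711 | 0.862 |
| 4 | $1.5\cdot10^{-5}$ | 0.667 | 0.676 | 0.849 | 0.975 |
| 5 | $2.3\cdot10^{-10}$ | 0.667 | 0.676 | 0.974 | 0.999 |

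*Table 2: The one-step derivative moves away from $2/3$ as the iterates converge.*

## 5 Conclusion

The guarantees of [4] depend on the derivative of the iteration map in every direction, and the speed of a run does not certify them. For the Nesterov–Todd method at a regular solution, the asymptotic one-step error is controlled by centrality. On the projection problem, quadratic convergence can leave a bias that no truncation depth removes. It remains open whether the quantitative bound (11) extends to the general programs of Theorem 2, and what replaces it for methods with higher-order correctors.

## A Proof of Theorem 2

We omit the index $k$ and mark the next iterate by $+$. Take the inner product of the second equation of (4) with $Z$. By feasibility and (2),

$$g_+=(1-\alpha)g+n\alpha\mu+\alpha^2\langle\Delta X,\Delta Z\rangle\ge(1-\alpha)g+n\alpha\mu.$$

Hence $1-\alpha=O(g)$ and $\mu=O(g^2)$.

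Applying (2) to $(X-\bar X,Z-\bar Z)$ gives $\langle A,Z_{11}\rangle+\langle X_{22},B\rangle\le g$, so $Z_{11}$ and $X_{22}$ are $O(g)$. Put

$$\omega=\|X_{12}\|+\|Z_{12}\|,\qquad\varrho=X_{12}+AZ_{12}B^{-1}.$$

Positive definiteness and (3) give, respectively,

$$\omega=O(\sqrt g),\qquad\omega=O(\|\varrho\|+g).\tag{21}$$

Suppose that $\mathbf J_k^{\rm OS}\to\mathbf J$. We show that the solution is balanced.

**Step 1: scaled equations.** By Lemma 1(ii), the factorization (5) holds with $P\to A$, $R\to B^{-1}$ and $\Gamma\to0$. Set $\nu=v^2$, $X'=L^{-1}XL^{-T}$ and $Z'=L^TZL$. Then $X'_{11}=X_{11}$, $Z'_{22}=Z_{22}$, and

$$\begin{aligned}X'_{12}&=X_{12}-X_{11}\Gamma^T,&X'_{22}&=X_{22}-\Gamma X_{12}-X_{21}\Gamma^T+\Gamma X_{11}\Gamma^T,\\ Z'_{12}&=Z_{12}+\Gamma^TZ_{22},&Z'_{11}&=Z_{11}+\Gamma^TZ_{21}+Z_{12}\Gamma+\Gamma^TZ_{22}\Gamma.\end{aligned}\tag{22}$$

Define $X'_+$ and $Z'_+$ with the same $L$. The identity $X=WZW$ becomes

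$$Z'_{11}=\nu P^{-1}X_{11}P^{-1},\qquad X'_{12}=PZ'_{12}R,\qquad X'_{22}=\nu RZ_{22}R,\tag{23}$$

and the step satisfies

$$X'_++DZ'_+D=(2-\alpha)X'+\alpha\mu Z'^{-1}.\tag{24}$$

Let $V=D^{-1/2}X'D^{-1/2}=D^{1/2}Z'D^{1/2}$, whose square is similar to $XZ$. Both diagonal blocks of $V$ are $v(I+o(1))$, and $V_{12}=P^{-1/2}X'_{12}R^{-1/2}$. Since $V\succ0$, we get $g=\operatorname{tr}V^2\asymp\nu$.

**Step 2: tangency to the central path.** The middle equation of (23) reads

$$X_{11}\Gamma^T+P\Gamma^TZ_{22}R=X_{12}-PZ_{12}R.$$

The operator applied to $\Gamma^T$ converges to left multiplication by $2A$. Therefore

$$A\Gamma^T=\tfrac12(X_{12}-AZ_{12}B^{-1})+o(\omega),\qquad X'_{12}=\tfrac12\varrho+o(\omega).\tag{25}$$

We have $Z'^{-1}=D^{1/2}V^{-1}D^{1/2}$ and $(V^{-1})_{12}=-V_{11}^{-1}V_{12}(V^{-1})_{22}$. The assumption on the targets gives $\mu\|V^{-1}\|=O(\sqrt\mu)=o(v)$. Hence $\mu(Z'^{-1})_{12}=o(\omega)$.

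The $(1,2)$ block on the left of (24) is

$$X_{+,12}+PZ_{+,12}R+\big(P\Gamma^TZ_{+,22}R-X_{+,11}\Gamma^T\big)=\varrho_++o(\omega_+)+o(\omega).$$

Thus $\varrho_+=\frac12\varrho+o(\omega+\omega_+)$. By (21), for all large $k$,

$$\|\varrho_k\|\le3\|\varrho_{k+1}\|+\epsilon_kg_k,\qquad\epsilon_k\to0.$$

Iterate this inequality $h$ times. The remainder $3^h\|\varrho_{k+h}\|=O(3^h\sqrt{g_{k+h}})$ tends to zero by quadratic convergence. Also $\sum_{h\ge0}3^hg_{k+h}=O(g_k)$. It follows that $\varrho_k=o(g_k)$.

Now (21) and (25) give $\omega=O(\nu)$ and $\Gamma=O(\nu)$. By (22) and (23), $Z_{11}=\nu A^{-1}+o(\nu)$ and $X_{22}=\nu B^{-1}+o(\nu)$. Using (3) and (25) once more,

$$(X,Z)=(\bar X,\bar Z)+\nu(\hat X,\hat Z)+o(\nu),\tag{26}$$

$$\Gamma^T=\nu A^{-1}\hat X_{12}+o(\nu)=-\nu\hat Z_{12}B^{-1}+o(\nu).\tag{27}$$

In particular $V=v(I+o(1))$. Expansion (26) also holds at the next iterate, with $\nu_+=O(\nu^2)$.

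**Step 3: the second-order terms.** Put $\delta=(1-\alpha)\nu+\alpha\mu=O(\nu^2)$. By (22), (26) and (27),

$$\begin{aligned}Z'_{+,11}&=\nu_+A^{-1}-\nu^2A^{-1}\hat X_{12}\hat Z_{21}+o(\nu^2),\\ X'_{+,22}&=\nu_+B^{-1}-\nu^2\hat X_{21}\hat Z_{12}B^{-1}+o(\nu^2).\end{aligned}$$

On the other hand, $\nu(Z'^{-1})_{11}\to A$ and $(Z'^{-1})_{22}\to B^{-1}$. The diagonal blocks of (24) therefore give

$$\begin{aligned}PZ'_{+,11}P&=\nu^2\hat X_{11}+\delta A+o(\nu^2),\\ X'_{+,22}&=\nu^2B^{-1}\hat Z_{22}B^{-1}+\delta B^{-1}+o(\nu^2).\end{aligned}$$

Compare the two pairs of formulas, using $\hat Z_{11}=A^{-1}$ and $\hat X_{22}=B^{-1}$. With $\kappa_k=(\nu_+-\delta)/\nu^2$, we obtain

$$(\hat X\hat Z)_{11}=\kappa_kI+o(1),\qquad(\hat X\hat Z)_{22}=\kappa_kI+o(1).$$

So $\kappa_k$ converges and the solution is balanced, a contradiction. ∎
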